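\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill~$\blacksquare$\medskip}

\begin{document}

\title{On/off speed control without convexity: the exact range of switching costs for which two switches per period are always optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with the energy-optimal driving, at a prescribed average speed, of a vehicle with autonomous dynamics and an on/off engine that costs $\alpha$ at each start. Chambrion and Millerioux proved that a periodic oscillation between two speeds is optimal, for all speed limits and all average speeds, under a strict convexity hypothesis and an upper bound on $\alpha$. For merely continuous dynamics and consumption, we give a necessary and sufficient condition for this conclusion. It holds exactly when $\alpha$ lies in an interval whose endpoints are given by explicit area formulas. The lower endpoint vanishes only in the convex case. Below it, there are speed limits and an interval of average speeds for which a periodic optimum exists only at countably many speeds, with an unbounded number of switches. Strictly above it, when the optimal oscillation does not touch the speed limits, every optimal strategy for a long enough finite race is also an exact two-speed oscillation, apart from its initial and final arcs.
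\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In a low-consumption race, a vehicle has to cover a given distance in a given time with as little energy as possible. The engine of such a vehicle is often either on or off, and each start wastes a fixed amount of energy $\alpha$. A constant speed is then out of reach. The natural strategy is to accelerate up to some speed, coast down to a lower one, and repeat.

Periodic cruising has been studied at least since Gilbert \cite{Gilbert}; see \cite{WDF} for a recent treatment by the Maximum Principle. For trains with discrete throttle settings, Cheng and Howlett \cite{CH,HC} derived necessary conditions for a prescribed sequence of settings. On a level track these lead to an alternation between two critical speeds. For planar Lipschitz systems with relaxed controls, periodic or stationary solutions suffice in the long run \cite{AB}. Under one averaged constraint, however, an alternation between two such solutions may be needed, and a periodic optimum may fail to exist \cite{Bright}.

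The closest work is that of Chambrion and Millerioux \cite{CM}, where the number of switches is free and the dynamics need not be Lipschitz continuous. Their main result \cite[Proposition 3]{CM} is that, for all speed limits and all average speeds, the least average consumption is attained by a control with two switches per period. They assume that a certain function of the speed is strictly convex or strictly concave, that the consumption is $C^1$ and monotone, and that $\alpha$ is below an explicit bound.

Two questions remain. The first one concerns convexity, which an arbitrarily small ripple in a measured consumption curve can destroy. The second one concerns the bound on $\alpha$, which no positive $\alpha$ satisfies in a model as simple as linear drag with power proportional to speed (Section \ref{SEC_examples}).

We settle both questions. The dynamics is autonomous, and we assume only continuity and the natural signs of the accelerations. The results are the following.
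\begin{itemize}
\item The conclusion of \cite[Proposition 3]{CM} holds if and only if $\alpha$ lies between two explicit numbers $\alpha_-$ and $\alpha_+$. Both endpoint cases are decided (Theorem \ref{THM_main}). A sufficient switching cost can thus replace convexity.
\item For $\alpha\geq\alpha_-$, the first order conditions on a two-switch control imply global optimality. For $\alpha>\alpha_-$, the two switching speeds are unique.
\item For $\alpha<\alpha_-$, there are speed limits and an interval of average speeds on which a periodic optimum exists only when an explicit ratio is rational. No bound on the number of switches holds there.
\item For $\alpha>\alpha_-$, if the optimal oscillation does not touch the speed limits, then long finite races have optimal strategies, and all of them oscillate between exactly two speeds, apart from their initial and final arcs (Theorem \ref{THM_finite}). The corresponding statement \cite[Proposition 1]{CM} needs strict convexity or concavity and does not give existence.
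\end{itemize}

Several ingredients are not new. The use of the speed as integration variable, and the function $G$ below, come from \cite{CM}. The condition that an area be equal to the fixed cost is familiar from inventory theory \cite{Zheng}. Lines cutting a fixed weighted area from a convex epigraph define the floating functions of convex geometry \cite{LSW,STTW}. The convexification in Lemma \ref{LEM_convex} follows the idea of \cite{Gilbert,Bright}. To our knowledge, the threshold $\alpha_-$ and the proofs of its sufficiency and necessity are new.

The note is organized as follows. Section \ref{SEC_model} presents the model. Section \ref{SEC_infinite} contains the main result and its proof. Section \ref{SEC_finite} treats finite races. Section \ref{SEC_examples} estimates $\alpha_-$ for perturbed convex data and gives examples.

\section{Autonomous dynamics}\label{SEC_model}

\subsection{Model and physical assumptions}

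The speed $x$ obeys
\begin{equation}\label{EQ_dyn}
\dot x=f_u(x),\qquad u\in\{0,1\},
\end{equation}
and the power consumed in mode $u$ is $h_u(x)$. Let $V_\ast<V^\ast$ be the limit speeds with the engine off and on, and put $\VV=[V_\ast,V^\ast]$. The following assumption is in force throughout.

\begin{assumption}\label{ASS}
The functions $f_0,f_1,h_0,h_1$ are continuous on $\VV$. Moreover $f_0(V_\ast)=f_1(V^\ast)=0$, $f_0<0$ on $(V_\ast,V^\ast]$, and $f_1>0$ on $[V_\ast,V^\ast)$.
\end{assumption}

A \emph{speed range} is a closed interval $I\subset\VV$ with nonempty interior. A \emph{trajectory in $I$} consists of a piecewise constant $u:[0,T]\to\{0,1\}$ and an absolutely continuous solution $x:[0,T]\to I$ of \eqref{EQ_dyn}. It is a finite succession of on-phases and off-phases. Its cost is
\[
C=\int_0^T h_{u(t)}(x(t))\dd t+\alpha N,
\]
where $\alpha>0$ and $N$ is the number of \emph{starts}, that is, of jumps of $u$ from $0$ to $1$. Since the dynamics is only continuous, the speed may reach $V_\ast$ or $V^\ast$ in finite time and stay there. We call this a \emph{pause}.

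\subsection{Preliminaries}

Define
\[
\rho=\frac1{f_1}+\frac1{|f_0|},\qquad
G=\frac{h_0f_1-h_1f_0}{f_1-f_0},\qquad
\gamma=\frac{h_1-h_0}{f_1-f_0}.
\]
The weight $\rho$ is positive and continuous on $(V_\ast,V^\ast)$, and $G,\gamma$ are continuous on $\VV$. The number $G(s)$ is the power that would hold the speed $s$ if switching were free. Since $h_u=G+\gamma f_u$ for both values of $u$,
\begin{equation}\label{EQ_cost}
C=\int_0^TG(x(t))\dd t+\alpha N+\int_{x(0)}^{x(T)}\gamma(s)\dd s .
\end{equation}

Let $n^+(s)$ and $n^-(s)$ count the on-phases and the off-phases that cross the level $s$. Let $\tau_\ast$ and $\tau^\ast$ be the total durations of the pauses at $V_\ast$ and $V^\ast$. Outside the pauses, $x$ is $C^1$ and strictly monotone on each phase. A change of variable gives, for bounded Borel $\varphi$,
\begin{equation}\label{EQ_cross}
\int_0^T\varphi(x)\dd t=\int_{V_\ast}^{V^\ast}\varphi\,\Big(\frac{n^+}{f_1}+\frac{n^-}{|f_0|}\Big)\dd s+\tau_\ast\varphi(V_\ast)+\tau^\ast\varphi(V^\ast).
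\end{equation}
Upward and downward crossings alternate. Hence, for almost every $s$,
\begin{equation}\label{EQ_updown}
n^+-n^-=\one_{(x(0),x(T))}-\one_{(x(T),x(0))},\qquad n^\pm\leq N+1,
\end{equation}
where an interval $(r,t)$ is empty if $r\geq t$.

\section{Autonomous dynamics with infinite time horizon}\label{SEC_infinite}

\subsection{Statement of the optimal control problem}

Let $V$ be interior to a speed range $I$. We denote by $\mathcal U^I_V$ the set of periodic trajectories in $I$, of any period $T$, with average speed $V$. Their starts are counted over one period, and $N\geq1$ because $V_\ast<V<V^\ast$.

\begin{problem}\label{PB_per}
Minimize $C^a=C/T$ on $\mathcal U^I_V$.
\end{problem}

Up to a time shift of the trajectories, this is \cite[Problem 2]{CM}. Its infimum is denoted by $c_I(V)$.

A \emph{cycle} is a periodic trajectory with $N=1$, that is, with two switches per period. It accelerates from a speed $a$ to a speed $b>a$ and coasts back, with possible pauses if $a=V_\ast$ or $b=V^\ast$. We call $a$ and $b$ its \emph{thresholds}. Cycles with thresholds $a<b$ exist exactly when $\int_a^b\rho<\infty$.

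\subsection{Main result}

A \emph{line} is an affine function of the speed. For a speed range $K$ and a line $\ell$, put
\[
A_K(\ell)=\int_K(\ell-G)^+\rho\dd s\in[0,+\infty].
\]
We say that $\ell$ \emph{splits} $K$ if there are $r<s<t$ in $K$ with
\[
G(r)<\ell(r),\qquad G(s)>\ell(s),\qquad G(t)<\ell(t).
\]
Let $\ell_\infty$ be the line that agrees with $G$ at $V_\ast$ and $V^\ast$. The two critical costs are
\begin{align}
\alpha_-(K)&=\sup\{A_K(\ell):\ \ell\text{ splits }K\}\qquad(\sup\emptyset=0),\label{EQ_aminus}\\
\alpha_+&=\sup\Big\{\int_a^b(\ell_\infty-G)\rho:\ V_\ast\leq a<b\leq V^\ast,\ \int_a^b\rho<\infty\Big\}.\label{EQ_aplus}
\end{align}
Either may be infinite. The number $\alpha_-(K)$ is nondecreasing in $K$, and it is zero if and only if $G$ is convex on $K$.

\begin{thm}\label{THM_main}
Under Assumption \ref{ASS}, for every speed range $K$ and every $\alpha>0$, the following are equivalent.
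\begin{enumerate}
\item[(i)] For every speed range $I\subset K$ and every interior point $V$ of $I$, Problem \ref{PB_per} has a solution with two switches per period.
\item[(ii)] For every such $I$ and $V$, Problem \ref{PB_per} has a solution.
\item[(iii)] One has $\alpha\geq\alpha_-(K)$. If $K=\VV$, one has in addition
\begin{equation}\label{EQ_upper}
\alpha<\alpha_+,\quad\text{or}\quad\alpha=\alpha_+\text{ and the supremum \eqref{EQ_aplus} is attained.}
\end{equation}
\end{enumerate}
\end{thm}

Two propositions describe what happens on each side of $\alpha_-$. A cycle in $I$ with thresholds $a<b$ is called \emph{stationary} if there is a line $\ell$ such that
\begin{equation}\label{EQ_stat}
\begin{gathered}
\int_a^b(\ell-G)\rho=\alpha,\\
\ell(a)\geq G(a),\ \text{with equality unless }a=\min I>V_\ast,\\
\ell(b)\geq G(b),\ \text{with equality unless }b=\max I<V^\ast.
\end{gathered}
\end{equation}
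When no speed limit is active, this says that the chord of $G$ over $[a,b]$ encloses the signed weighted area $\alpha$.

\begin{proposition}\label{PRO_above}
Let $\alpha\geq\alpha_-(I)$. Every stationary cycle in $I$ solves Problem \ref{PB_per} for its average speed $V$, and $c_I(V)=\ell(V)$. If $\alpha>\alpha_-(I)$, then every solution for this $V$ switches the engine on only at the speed $a$ and off only at the speed $b$.
\end{proposition}

\begin{proposition}\label{PRO_below}
Let $\alpha<\alpha_-(K)$. There are a speed range $I$ in the interior of $K$ and two cycles in $I$, with periods $P_1,P_2$ and average speeds $V_1<V_2$, with the following property. For $V\in(V_1,V_2)$, Problem \ref{PB_per} has a solution if and only if
\[
\frac{P_2(V_2-V)}{P_1(V-V_1)}
\]
is rational. If this number is $n_1/n_2$ in lowest terms, the least number of switches per period of a solution is $2(n_1+n_2)$.
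\end{proposition}

\begin{remark}\label{REM_compare}
The conclusion of \cite[Proposition 3]{CM} is statement (i) for $K=\VV$. The hypotheses made there imply Assumption \ref{ASS}. They also require that $h_0=0$, that $h_1$ be nondecreasing, that $F=-G$ be strictly convex or strictly concave, and that $\alpha<R-H$, where
\[
H=\int_\VV\frac{h_1(V^\ast)-h_1}{f_1}\geq0,\qquad
R=\frac{h_1(V^\ast)}{V^\ast-V_\ast}\int_\VV\Big(\frac{s-V_\ast}{|f_0|}-\frac{V^\ast-s}{f_1}\Big)\dd s .
\]
A direct computation gives $\int_\VV(\ell_\infty-G)\rho=R+H$, a constant that also appears in the large period expansion of \cite{CM}. It is positive, so $G$ is not concave. Hence $G$ is convex, $\alpha_-(\VV)=0$ and $\alpha_+=R+H>\alpha$. That result is therefore a special case of the implication (iii)$\Rightarrow$(i).
\end{remark}

\subsection{Proof}

\subsubsection{Decomposition into cycles}

For a cycle $J$ and a line $\ell$, let $W_\ell(J)$ be the integral of $(\ell-G)(x(t))$ over one period. By \eqref{EQ_cross},
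\begin{equation}\label{EQ_W}
W_\ell(J)=\int_a^b(\ell-G)\rho+\tau_\ast(\ell-G)(V_\ast)+\tau^\ast(\ell-G)(V^\ast).
\end{equation}

\begin{lemma}\label{LEM_decomp}
Consider an element of $\mathcal U_V^I$ whose on-phases go from $a_i$ to $b_i$, $1\leq i\leq N$. There are cycles $J_i$ in $I$, with thresholds $a_i,b_i$, such that for every line $\ell$
\begin{equation}\label{EQ_decomp}
T\big(C^a-\ell(V)\big)=\sum_{i=1}^N\big(\alpha-W_\ell(J_i)\big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Each on-phase follows an off-phase, so $a_i<V^\ast$ and $a_i<b_i$. By periodicity, $n^-=n^+=\sum_i\one_{(a_i,b_i)}$ almost everywhere. Formula \eqref{EQ_cross} with $\varphi=1$ shows that $\int_{a_i}^{b_i}\rho<\infty$. Give to $J_i$ the pause of the $i$th on-phase and the pause of the preceding off-phase, if any. Then \eqref{EQ_decomp} follows from \eqref{EQ_cost}, from \eqref{EQ_cross} with $\varphi=G-\ell$, and from $\int_0^T\ell(x)\dd t=T\ell(V)$. \qed

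\begin{lemma}\label{LEM_convex}
The function $c_I$ is convex on the interior of $I$.
\end{lemma}

\noindent\textbf{Proof:} Let $V_1<V<V_2$ be interior points, and let $y_i\in\mathcal U^I_{V_i}$ have period $T_i$. Each $y_i$ passes through the speed $V_i$. Starting from $V_1$, run $n$ periods of $y_1$ and accelerate to $V_2$. Then run
\[
\Big\lfloor n\,\frac{T_1(V-V_1)}{T_2(V_2-V)}\Big\rfloor
\]
periods of $y_2$ and coast back to $V_1$. The defect $\int(x-V)\dd t$ of this closed trajectory is bounded independently of $n$.

The defects of the small cycles having $V$ as one threshold fill a punctured neighborhood of $0$. We can therefore cancel the defect by inserting a bounded number of these cycles at a time when $x=V$. The connecting arcs and the insertions add a bounded time and a bounded cost. As $n\to\infty$, the average cost thus tends to
\[
\frac{V_2-V}{V_2-V_1}\,C^a(y_1)+\frac{V-V_1}{V_2-V_1}\,C^a(y_2).
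\]
It remains to take the infimum over $y_1$ and $y_2$. \qed

\subsubsection{Optimality of stationary cycles}

The next lemma takes the place of convexity. It says that a line cutting off enough area meets $G$ as if $G$ were convex.

\begin{lemma}\label{LEM_line}
Assume $\alpha_-(I)<\infty$. For a line $\ell$, let $S=\{s\in I:G(s)\leq\ell(s)\}$.
\begin{enumerate}
\item[(a)] If $A_I(\ell)\geq\alpha_-(I)$, then $S$ is an interval.
\item[(b)] If $A_I(\ell)>\alpha_-(I)$, then moreover $G<\ell$ in the interior of $S$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (a) If $S$ is not an interval, then $\ell+\varepsilon$ splits $I$ for small $\varepsilon>0$. Hence $A_I(\ell)<A_I(\ell+\varepsilon)\leq\alpha_-(I)$.

(b) Suppose that $G(s)=\ell(s)$ at an interior point $s$ of $S$. Since $A_I(\ell)>0$, there is $r\in I$ with $G(r)<\ell(r)$. Choose $t\in S$ so that $s$ lies strictly between $r$ and $t$. Let $\ell^\varepsilon$ be the line with $\ell^\varepsilon(t)=\ell(t)$ and $\ell^\varepsilon(s)=\ell(s)-\varepsilon$. For small $\varepsilon>0$, the set $\{G\leq\ell^\varepsilon\}$ contains $r$ and $t$ but not $s$. By (a), $A_I(\ell^\varepsilon)<\alpha_-(I)$. Fatou's lemma gives $A_I(\ell)\leq\alpha_-(I)$, a contradiction. \qed

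\noindent\textbf{Proof of Proposition \ref{PRO_above}:} Let $J$ and $\ell$ satisfy \eqref{EQ_stat}. Then $A_I(\ell)\geq\alpha$ and $a,b\in S$. By Lemma \ref{LEM_line}(a), $G\leq\ell$ on $[a,b]$.

Suppose that $G(t)<\ell(t)$ for some $t\in I$ with $t>b$. Then $A_I(\ell)>\alpha$, and $b$ is interior to $S$. Also $b<\max I$, so $G(b)=\ell(b)$. This contradicts Lemma \ref{LEM_line}(b). The same argument applies to the left of $a$. Thus $G\geq\ell$ on $I\setminus[a,b]$, and $A_I(\ell)=\alpha$.

If $V_\ast$ or $V^\ast$ belongs to $I$, either it lies outside $[a,b]$, or it is a threshold at which $G=\ell$. In both cases $G\geq\ell$ there. By \eqref{EQ_W}, every cycle $J'$ in $I$ satisfies $W_\ell(J')\leq\alpha$, while $W_\ell(J)=\alpha$. By \eqref{EQ_decomp}, $C^a\geq\ell(V)$ on $\mathcal U_V^I$, with equality for $J$.

If $\alpha>\alpha_-(I)$, Lemma \ref{LEM_line}(b) forces $S=[a,b]$ and
\begin{equation}\label{EQ_signs}
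G<\ell\ \text{ on }(a,b),\qquad G>\ell\ \text{ on }I\setminus[a,b].
\end{equation}
Then $W_\ell(J')=\alpha$ only if $J'$ has thresholds $a$ and $b$. The last assertion follows from \eqref{EQ_decomp}. \qed

\begin{remark}
Aperiodic controls do no better in the long run. With $\ell$ as in this proof, \eqref{EQ_cost}--\eqref{EQ_updown} give $C\geq\int_0^T\ell(x)\dd t-\alpha-\int_I|\gamma|$ for every trajectory in $I$.
\end{remark}

\subsubsection{Existence of stationary cycles}\label{SEC_exist}

Fix $V\in(V_\ast,V^\ast)$. The map $s\mapsto\int_V^s\rho$ is an increasing homeomorphism from $(V_\ast,V^\ast)$ onto an open interval. Let $X$ be its inverse, extended to $\mathbf R$, where needed, by $V_\ast$ on the left and by $V^\ast$ on the right. Then $X$ is continuous and nondecreasing, with limits $V_\ast$ and $V^\ast$.

Each pair $p<0<q$ defines a cycle with thresholds $X(p)$ and $X(q)$, whose pauses are the flat parts of $X$ in $[p,q]$. Along this cycle,
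\[
\int\varphi(x)\dd t=\int_p^q\varphi(X(\theta))\dd\theta .
\]
For $z>0$, let $J_z$ be the cycle defined by
\[
\int_p^0(V-X)=\int_0^q(X-V)=z .
\]
It has average speed $V$ and period $P=q-p$. Writing $a=X(p)$ and $b=X(q)$, we see that $p$ and $q$ are $C^1$ in $z$, with
\[
p'=-\frac1{V-a},\qquad q'=\frac1{b-V}.
\]

Let $\ell_z$ be the line that agrees with $G$ at $a$ and $b$. Put
\[
E=\int_p^qG(X),\qquad\beta(z)=W_{\ell_z}(J_z)=P\ell_z(V)-E .
\]
The function $\beta$ is continuous, and $\beta(0^+)=0$ because $|\beta|\leq2P\max|G|$. Moreover
\[
E'=\frac{G(b)}{b-V}+\frac{G(a)}{V-a}=P'\ell_z(V).
\]
Since $C^a(J_z)=(\alpha+E)/P$, we obtain
\begin{equation}\label{EQ_deriv}
\frac{\mathrm d}{\mathrm dz}C^a(J_z)=\frac{P'}{P^2}\big(\beta(z)-\alpha\big).
\end{equation}
Finally, $P\to\infty$ as $z\to\infty$, and $(G-\ell_\infty)\circ X$ tends to $0$ at $\pm\infty$. Therefore
\begin{equation}\label{EQ_limit}
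\lim_{z\to\infty}C^a(J_z)=\ell_\infty(V).
\end{equation}

\begin{lemma}\label{LEM_exist}
Let $V$ be interior to $I$. If $I=\VV$, assume $\alpha\geq\alpha_-(\VV)$ and \eqref{EQ_upper}. Then there is a stationary cycle in $I$ with average speed $V$.
\end{lemma}

\noindent\textbf{Proof:} Let $Z$ be the set of $z>0$ for which $J_z$ lies in $I$. It is an interval $(0,z_1]$ if $I\neq\VV$, and it is $(0,\infty)$ if $I=\VV$. If $\beta(z)=\alpha$ for some $z\in Z$, then $J_z$ is stationary, with line $\ell_z$. We may thus assume that $\beta<\alpha$ on $Z$.

Suppose that $I\neq\VV$. The thresholds of $J_{z_1}$ satisfy $b=\max I<V^\ast$ or $a=\min I>V_\ast$. In the first case, the line $\ell_{z_1}(s)+k(s-a)$ satisfies \eqref{EQ_stat} for a suitable $k>0$. In the second case, use $\ell_{z_1}(s)+k(b-s)$.

Suppose that $I=\VV$. By \eqref{EQ_deriv} and \eqref{EQ_limit}, $C^a(J_z)>\ell_\infty(V)$ for all $z$. Equivalently, $W_{\ell_\infty}(J_z)<\alpha$ for all $z$. By \eqref{EQ_upper}, there are $a_0<b_0$ with $\int_{a_0}^{b_0}\rho<\infty$ and $\int_{a_0}^{b_0}(\ell_\infty-G)\rho\geq\alpha$. Since $G=\ell_\infty$ at both ends of $\VV$, Lemma \ref{LEM_line}(a) gives $G\leq\ell_\infty$ on $\VV$. For large $z$, the thresholds of $J_z$ enclose $[a_0,b_0]$. Then $W_{\ell_\infty}(J_z)\geq\alpha$, a contradiction. \qed

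\subsubsection{Two competing cycles below the critical cost}

The area in \eqref{EQ_aminus} may be spread over many pieces, each smaller than $\alpha$ and separated by high bumps of $G$. The main point of the next proof is to tilt the line so that an area larger than $\alpha$ lies on one side of a contact point.

\begin{lemma}\label{LEM_tie}
Let $\alpha<\alpha_-(K)$. There are a speed range $I$ in the interior of $K$ and a line $\ell$ such that $\int_a^b(\ell-G)\rho\leq\alpha$ for all $[a,b]\subset I$, with equality for exactly two intervals. These two intervals have the same left endpoint or the same right endpoint.
\end{lemma}

\noindent\textbf{Proof:} \emph{Step 1: a line touching $G$ from above.} Let $\ell_0$ split $K$, with $A_K(\ell_0)>\alpha$. Choose $r<t$ in the set $\{G<\ell_0\}$, interior to $K$ and close enough to the infimum and the supremum of this set in $K$, so that
\[
\int_r^t(\ell_0-G)^+\rho>\alpha\qquad\text{and}\qquad m=\max_{[r,t]}(G-\ell_0)>0 .
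\]
Put $\ell_1=\ell_0+m$. Then $\ell_1\geq G$ on $[r,t]$, the inequality is strict at $r$ and $t$, and equality holds at some $s_0\in(r,t)$. Moreover $\int_r^t(\ell_1-G)\rho=\alpha+d$ with $d>0$.

\emph{Step 2: moving the area to one side.} The statement involves only $G$ and $\rho$, and is invariant under reflection of the speed axis. We may therefore assume that $\int_r^t(s_0-s)\rho\dd s\geq0$. For $k\geq0$, let $\ell_2(s)=\ell_1(s)+k(s_0-s)$. Then
\[
\ell_2\geq G\ \text{ on }[r,s_0],\qquad\int_r^t(\ell_2-G)\rho\geq\alpha+d .
\]
The integral $\int_{s_0}^t(\ell_2-G)\rho$ is positive for $k=0$ and decreases continuously to $-\infty$ as $k$ grows. Fix $k$ so that it lies in $(0,d)$. Then $\int_r^{s_0}(\ell_2-G)\rho>\alpha$, and $\ell_2(t')>G(t')$ for some $t'\in(s_0,t]$.

Put $\ell_3=\ell_2+\max_{[s_0,t']}(G-\ell_2)$. The added constant is nonnegative because $\ell_2(s_0)=G(s_0)$. The function $\varphi=\ell_3-G$ has a zero $s_1\in[s_0,t')$, and
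\[
\varphi\geq0\ \text{ on }[r,t'],\qquad\varphi(t')>0,\qquad\int_r^{s_1}\varphi\rho>\alpha .
\]

\emph{Step 3: creating exactly one tie.} Define
\[
\Phi_\varepsilon(s)=\int_r^s(\varphi-\varepsilon)\rho,\qquad M(\varepsilon)=\max_{[r,s_1]}\Phi_\varepsilon .
\]
The function $M$ is convex, hence differentiable outside a countable set. At a point of differentiability, every maximizer $b$ satisfies $M'(\varepsilon)=-\int_r^b\rho$, so the maximizer is unique. Since $\alpha<M(0)=\Phi_0(s_1)<\Phi_0(t')$, we can fix a point of differentiability $\varepsilon>0$ such that
\[
\alpha<M(\varepsilon)<\Phi_\varepsilon(t'),\qquad\varepsilon\int_r^{t'}\rho<\alpha .
\]

Write $\Phi=\Phi_\varepsilon$ and $M=M(\varepsilon)$, and let $b_1$ be the maximizer. As $\Phi'(s_1)<0$, we have $b_1<s_1$. Let $b_2$ be the first point of $(s_1,t')$ where $\Phi=M$. Let $a_0$ be the last point of $(r,b_1)$ where $\Phi=M-\alpha$. On $[b_1,b_2]$ we have $\Phi\geq M-\varepsilon\int_r^{t'}\rho>M-\alpha$.

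On $I=[a_0,b_2]$, the function $\Phi$ therefore attains its minimum $M-\alpha$ only at $a_0$, and its maximum $M$ only at $b_1$ and $b_2$. The line $\ell=\ell_3-\varepsilon$ satisfies $\int_a^b(\ell-G)\rho=\Phi(b)-\Phi(a)$, which proves the lemma. \qed

\noindent\textbf{Proof of Proposition \ref{PRO_below}:} Take $I$ and $\ell$ from Lemma \ref{LEM_tie}. No pause is possible in $I$. Thus $W_\ell\leq\alpha$ for all cycles in $I$, with equality for exactly two cycles $J^1$ and $J^2$. One of them extends the other on one side only, so their average speeds differ. We number them so that $V_1<V_2$.

By \eqref{EQ_decomp}, $c_I\geq\ell$, with equality at $V_1$ and $V_2$. By Lemma \ref{LEM_convex}, $c_I=\ell$ on $[V_1,V_2]$. By \eqref{EQ_decomp} again, an element of $\mathcal U_V^I$ is optimal exactly when its decomposition consists of $n_1$ copies of $J^1$ and $n_2$ copies of $J^2$, for some integers $n_1,n_2$. The constraint on the average speed reads
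\[
n_1P_1(V-V_1)=n_2P_2(V_2-V).
\]
Conversely, any positive integers satisfying this equation give a solution, obtained by concatenating the cycles at their common threshold. It has $2(n_1+n_2)$ switches. \qed

\subsubsection{Completion of the proof of Theorem \ref{THM_main}}

Assume (iii). For $I\subset K$ we have $\alpha_-(I)\leq\alpha$, so Lemma \ref{LEM_exist} and Proposition \ref{PRO_above} give (i). Clearly (i) implies (ii).

Assume (ii). By Proposition \ref{PRO_below}, $\alpha\geq\alpha_-(K)$. Suppose that $K=\VV$ and that \eqref{EQ_upper} fails. Then $W_{\ell_\infty}(J)<\alpha$ for every cycle $J$, because pauses do not contribute to $W_{\ell_\infty}$. By \eqref{EQ_decomp}, $C^a>\ell_\infty(V)$ on $\mathcal U_V^\VV$. By \eqref{EQ_limit}, the infimum is $\ell_\infty(V)$, so it is not attained. This contradicts (ii). \qed

\subsection{Practical determination of the switching speeds}

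Under condition (iii), no comparison between candidates is needed. Starting from small $z$, follow the family $J_z$ of Section \ref{SEC_exist} and solve the scalar equation $\beta(z)=\alpha$, for instance by dichotomy. Any root for which $J_z$ lies in $I$ gives a global optimum. If there is no such root, the largest $J_z$ lying in $I$ is a global optimum.

\section{Autonomous dynamics in finite time}\label{SEC_finite}

\subsection{Statement of the optimal control problem}

\begin{problem}\label{PB_fin}
Given $T>0$ and $x_0\in I$, minimize $C$ over the trajectories in $I$ on $[0,T]$ such that $x(0)=x_0$ and $\int_0^Tx\dd t=VT$.
\end{problem}

For $I=\VV$, this is \cite[Problem 1]{CM} with an initial speed in $\VV$. An \emph{arc} is a motion with constant $u$ and no pause, possibly of zero duration. For $a'<b'$ and $N\geq1$, we denote by $Y(x_0,a',b',N,x_1)$ the trajectory made of the arc from $x_0$ to $b'$, then $N$ loops $b'\to a'\to b'$, then the arc from $b'$ to $x_1$. It has exactly $N$ starts.

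\subsection{Oscillating structure of the solutions}

\begin{thm}\label{THM_finite}
Under Assumption \ref{ASS}, let $\alpha>\alpha_-(I)$. Suppose that there is a stationary cycle in $I$ with average speed $V$, period $P$, and thresholds $a,b$ interior to $I$. Then there is $T_0$ such that, for all $T\geq T_0$ and $x_0\in I$, Problem \ref{PB_fin} has a solution, and every solution is of the form $Y(x_0,a',b',N,x_1)$. As $T\to\infty$,
\[
(a',\,b',\,T/N,\,C/T)\longrightarrow(a,\,b,\,P,\,c_I(V)),
\]
uniformly in $x_0$ and in the solution.
\end{thm}

\begin{remark}
Let $f_0$ and $f_1$ be Lipschitz continuous. Then $\rho$ is not integrable at either end of $\VV$, so all thresholds are interior to $\VV$. By Lemma \ref{LEM_exist}, the theorem then applies to $I=\VV$ and to every $V\in(V_\ast,V^\ast)$, as soon as $\alpha_-(\VV)<\alpha<\alpha_+$.
\end{remark}

Uniformity follows by arguing along an arbitrary sequence $T\to\infty$, with arbitrary initial speeds and solutions. We first show how to meet the time and distance constraints exactly.

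\begin{lemma}\label{LEM_match}
Let $N$, $x_0$ and $x_1$ depend on $T$, with $x_0,x_1\in I$. Assume that $T/N\to P$ and that the arc from $b$ to $x_1$ lasts $o(T)$. For large $T$, there are $(a',b')\to(a,b)$ such that $Y(x_0,a',b',N,x_1)$ lasts $T$ and covers the distance $VT$. Its cost is $Tc_I(V)+o(T)$.
\end{lemma}

\noindent\textbf{Proof:} The map $\Psi(a',b')=\int_{a'}^{b'}(1,s)\rho\dd s$ has Jacobian $\rho(a)\rho(b)(a-b)\neq0$ at $(a,b)$. It thus has a continuous local inverse on a small closed disc $D$ centered at $\Psi(a,b)=(P,PV)$.

The pair (duration, distance) of $Y$ is $N\Psi(a',b')+B(b')$, where $B$ accounts for the two arcs. The function $B$ is continuous, and it is $o(T)$ uniformly for $b'$ near $b$. Indeed, the first arc has bounded duration, since $f_1$ is bounded away from $0$ below $b'$ and $f_0$ is bounded away from $0$ above $b'$. The duration of the last arc differs by $O(1)$ from that of the arc from $b$ to $x_1$.

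With $(a',b')=\Psi^{-1}(w)$, the map $w\mapsto\big((T,VT)-B(b')\big)/N$ is continuous on $D$ and tends uniformly to the center of $D$. For large $T$, Brouwer's theorem provides a fixed point, which tends to the center. The corresponding trajectory satisfies both constraints. By \eqref{EQ_cost} and Proposition \ref{PRO_above}, its cost is
\[
N\Big(\alpha+\int_{a'}^{b'}G\rho\Big)+o(T)=Tc_I(V)+o(T).
\]
\qed

\noindent\textbf{Proof of Theorem \ref{THM_finite}:} \emph{Step 1: existence.} Apply Lemma \ref{LEM_match} with $x_1=b$ and $N=\lfloor T/P\rfloor$. For large $T$, the problem is feasible and its value is at most $Tc_I(V)+o(T)$.

For fixed $T$, the number of switches is bounded along a minimizing sequence. After extraction, the switching times converge, and the speeds, which are uniformly Lipschitz, converge uniformly. The limit satisfies \eqref{EQ_dyn} and the constraints. The running cost converges and the number of starts does not increase, so the limit is a solution.

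\emph{Step 2: the number of starts.} Let $x$ be a solution, with $N$ starts and final speed $x_1$. By Step 1, $N=O(T)$. Let $\ell$ be the line of the stationary cycle. On $[a,b]$, put
\[
\sigma=\frac{N+1-n^+}{f_1}+\frac{N+1-n^-}{|f_0|},\qquad\text{so that }\ 0\leq\sigma\leq(N+1)\rho .
\]
From \eqref{EQ_cost}, \eqref{EQ_cross} and \eqref{EQ_stat},
\[
C-T\ell(V)=\int_{\{x\notin[a,b]\}}(G-\ell)(x)\dd t+\int_a^b(\ell-G)\sigma-\alpha+\int_{x_0}^{x_1}\gamma .
\]
The first two integrals are nonnegative by \eqref{EQ_signs}. Since $\ell(V)=c_I(V)$, both are $o(T)$.

Let $U$ be the $\delta$-neighborhood of $\{a,b\}$, for a small $\delta>0$. On $I\setminus U$, the function $|G-\ell|$ is bounded below by a positive constant. The time spent in $U$ and the integral of $\sigma$ over $U\cap[a,b]$ are each at most $(N+1)\int_U\rho=O(\delta T)$. Letting $T\to\infty$ and then $\delta\to0$, we find that the time $T_{\rm out}$ spent outside $[a,b]$ is $o(T)$, and that $\int_a^b\sigma=o(T)$. Therefore
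\[
T=T_{\rm out}+(N+1)P-\int_a^b\sigma=NP+o(T).
\]
The trajectory passes through its average speed $V\in(a,b)$ and later reaches $x_1$. It thus crosses, in the appropriate direction, every level between $V$ and $x_1$. Hence the arc from $b$ to $x_1$ lasts at most $P+T_{\rm out}=o(T)$.

\emph{Step 3: an exact comparison.} By Step 2 and Lemma \ref{LEM_match}, there is a feasible $y=Y(x_0,a',b',N,x_1)$ with the same $N$ and $x_1$ as $x$. Let $\ell'$ agree with $G$ at $a'$ and $b'$. Since $\int_{a'}^{b'}(\ell'-G)\rho\to\alpha$, we have $A_I(\ell')>\alpha_-(I)$ for large $T$. By Lemma \ref{LEM_line}, the zeros $a'$ and $b'$ of $G-\ell'$ are the endpoints of the interval $\{G\leq\ell'\}\cap I$, and
\begin{equation}\label{EQ_signs2}
G<\ell'\ \text{ on }(a',b'),\qquad G>\ell'\ \text{ on }I\setminus[a',b'].
\end{equation}

The upward crossing number of $y$ is, almost everywhere,
\[
n_y^+=\one_{(x_0,b')}+N\one_{(a',b')}+\one_{(b',x_1)} .
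\]
On $(a',b')$ we have $n^+\leq n_y^+$. Indeed, besides the $N$ on-phases that follow a start, $x$ can only have an initial on-phase, which begins at $x_0$. Outside $[a',b']$ we have $n^+\geq n_y^+$ almost everywhere, because $x$ goes from $x_0$ to $V$ and then to $x_1$, and $V\in(a',b')$ for large $T$.

The trajectories $x$ and $y$ have the same duration, distance, end speeds and number of starts. By \eqref{EQ_cost}--\eqref{EQ_updown},
\[
C(x)-C(y)=\int_I(G-\ell')(n^+-n^+_y)\rho+\tau_\ast(G-\ell')(V_\ast)+\tau^\ast(G-\ell')(V^\ast).
\]
By \eqref{EQ_signs2}, the integrand and the last two terms are nonnegative. As $x$ is optimal, it has no pause, and $n^+=n_y^+$ almost everywhere.

Equality on $(a',b')$ forces each of the $N$ on-phases that follow a start to cover $(a',b')$. If $x_0<b'$, it also forces an initial on-phase covering $(x_0,b')$. The last on-phase ends at a speed at least $x_1$, so it also covers $(b',x_1)$. These crossings exhaust $n_y^+$, so there are no others. Thus $x$ and $y$ have the same phases in the same order, and $x=y$. The limits follow from Step 2 and Lemma \ref{LEM_match}. \qed

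\section{Robustness and examples}\label{SEC_examples}

\subsection{Perturbations of a convex consumption curve}

Ripples of slope $\eta$ on a uniformly convex curve are absorbed by a switching cost of order $\eta^3$, whatever their frequency, provided $\rho$ is bounded near them.

\begin{proposition}\label{PRO_ripple}
Suppose that $G=G_0+e$ on $K$, where $G_0$ is $C^2$ with $G_0''\geq\kappa>0$ and $e$ is $\eta$-Lipschitz. Suppose that $\rho\leq\bar\rho$ at the interior points of $K$ within distance $4\eta/\kappa$ of the support of $e$. Then
\[
\alpha_-(K)\leq\frac{32}{3}\,\frac{\bar\rho\,\eta^3}{\kappa^2}.
\]
\end{proposition}

\noindent\textbf{Proof:} Let $\ell$ split $K$ at $r<s<t$. We may assume that $s$ maximizes $G-\ell$ on $[r,t]$. A strictly convex function has no interior local maximum, so $s$ belongs to the support of $e$.

The function $\psi=G_0-\ell$ is convex. It satisfies $\psi(s)-\psi(r)>-\eta(s-r)$ and $\psi(t)-\psi(s)<\eta(t-s)$, so $|\psi'(s)|\leq\eta$. Since $G(s)>\ell(s)$, we get
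\[
(\ell-G)(s+w)\leq2\eta|w|-\frac{\kappa}{2}w^2\qquad\text{for }s+w\in K .
\]
The right-hand side is positive only for $|w|<4\eta/\kappa$, and its integral over this interval is $32\eta^3/(3\kappa^2)$. \qed

\subsection{Two examples}

\textbf{Linear drag.} Take $\VV=[0,1]$, $f_u(x)=u-x$ and $h_u(x)=ux$. Then $G(s)=s^2$ and $\rho(s)=1/(s(1-s))$. In Remark \ref{REM_compare} one finds $R=0$ and $H=1$, so the hypotheses of \cite[Proposition 3]{CM} hold for no $\alpha>0$. Here $\alpha_-(\VV)=0$ and $\alpha_+=1$, and the supremum \eqref{EQ_aplus} is not attained. By Theorem \ref{THM_main}, the conclusion holds exactly for $0<\alpha<1$.

Now modify $h_1$ so as to add to $G$ an $\eta$-Lipschitz ripple, supported in $[1/3,2/3]$, that destroys convexity. As $\eta\to0$, one has $0<\alpha_-(\VV)=O(\eta^3)$ and $\alpha_+=1+O(\eta)$. Both critical costs are then positive and finite, and the interval between them is not empty.

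\medskip\noindent
\textbf{The Vir'Volt 2 prototype.} On a flat track without wind, the data of \cite{CM} are, in SI units,
\[
f_0=-(6\cdot10^{-4}x^2+0.03),\quad f_1=f_0+0.2,\quad h_0=0,\quad h_1=161,\quad\alpha=10 .
\]
Take $K=[5,10]$. Only the values on $K$ matter, so we may extend the data outside $K$ to satisfy Assumption \ref{ASS}. On $K$, one has $G(s)=0.483\,s^2+24.15$ and $\rho<28.7$.

Suppose that the actual consumption adds to $G$ an $\eta$-Lipschitz term. Proposition \ref{PRO_ripple} gives $\alpha_-(K)\leq329\,\eta^3$, which is less than $10$ for $\eta\leq0.3$ W per m/s. For every such perturbation, a two-speed oscillation remains exactly optimal, with unique switching speeds, for all speed limits in $K$ and all average speeds strictly between them.

\section{Conclusions}

For continuous autonomous on/off dynamics, the optimality of two-speed oscillations for all speed limits and average speeds is decided by comparing the switching cost with two areas. The same condition characterizes the existence of periodic optima. Convexity is the special case in which the lower area vanishes. Strictly above the lower critical cost, and when the optimal cycle stays away from the speed limits, the two-speed structure is also exact for long finite races. Variable slope and wind are not covered by these results.

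\end{document}
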